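# Minimax observability and recursive set-membership estimation for non-causal differential-algebraic equations that are Lipschitz in the differential variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider worst-case state estimation for nonlinear descriptor equations with a constant rectangular leading matrix $F$ and uncertainty of bounded energy. The nonlinearities are continuous and globally Lipschitz in the differential variables. No index, rank or growth condition is imposed on the algebraic variables. All estimators are admitted, and the worst case includes all choices of a known input and a known parameter signal. We prove that minimax observability is decided by one linear subspace $\mathcal L$, computed in at most $\operatorname{rank}F$ steps. In directions outside $\mathcal L$ the error is infinite for every horizon and noise level. In directions in $\mathcal L$ it is the value of an explicit control problem, and a recursive filter of the least possible dimension $d=\dim\mathcal L$ has finite error on a short horizon. The horizon is arbitrary if, for instance, the equation is piecewise affine or has affine constraints and sensors. On the same horizons, a filter with $O(\varepsilon^{-9d})$ states is minimax up to $\varepsilon$ in both the error and the noise level. For odd nonlinearities, the dichotomy and a filter with finite error persist when the input is fixed at zero. Examples show that the short horizon cannot be dropped in general, and that recursive estimation can fail for a prescribed time-varying equation.

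## 1. Introduction

Circuits with diodes, mechanisms with friction and plants driven by unknown forces lead to nonlinear differential-algebraic equations (DAEs). Such a model is called non-causal when its input and initial state do not determine the solution. Part of the state may then be impossible to estimate, however small the noise. One wants to find the part that can be estimated, and to estimate it recursively.

**1.1 Linear DAEs.** For linear ordinary differential equations with ellipsoidal uncertainty, the minimax estimate is produced by a filter of Kalman type [4, 5]. Zhuk [1] extended this theory to non-causal DAEs with time-varying coefficients. He showed that the error in a direction $\ell$ is finite exactly when an adjoint DAE is solvable. These directions form the *minimax observable subspace*. He obtained a suboptimal filter on this subspace, and an optimal one under a regularity condition. Optimal estimators for constant coefficients were given in [2, 3]. The subspaces involved are those of singular control and of almost invariance [6, 7]. Related subspaces for linear parameter-varying systems appear in [8].

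**1.2 Nonlinear DAEs.** Observers of a prescribed form have been designed, under matrix inequalities and rank conditions, for DAEs with Lipschitz, monotone or incrementally quadratic nonlinearities [9–11]. For smooth systems with unknown inputs, geometric methods describe what can be decoupled from these inputs, or reconstructed from exact outputs, near regular points [12, 13]. The exact set-membership estimator is described by a Hamilton–Jacobi equation and has an infinite-dimensional state [5, 14]. None of these results decides whether the worst-case error of the best estimator is finite, or whether finite memory then suffices. The adjoint equation of [1] has no nonlinear counterpart, and the local linear models can give the wrong answer (Example 1).

In this paper we answer both questions for DAEs that are globally Lipschitz in the differential variables, when the estimator has to serve all known inputs and parameter signals.

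- A finite recursion on the increments of the nonlinearities produces a subspace $\mathcal L$. Any two states with the same projection onto $\mathcal L$ can be made indistinguishable by arbitrarily small noise. On $\mathcal L$ the minimax error equals the value of a control problem in $\dim\mathcal L$ variables (Theorem 1).
- Whatever direction can be estimated with finite error can be estimated recursively, by an explicit filter of dimension $\dim\mathcal L$ (Theorem 2). This holds on a short horizon in general, and on all horizons under a growth condition verified in Proposition 1.
- On these horizons, finite-dimensional filters come arbitrarily close to the minimax error, with an arbitrarily small increase of the noise level in the comparison (Theorem 3).
- For odd nonlinearities, the dichotomy and a filter with finite error also exist for the single input $u=0$, which is the input considered in [1] (Theorem 4).

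The results do not contain the time-varying theory of [1]. Example 3 shows that its recursive part has no nonlinear extension. We also do not settle the case of one fixed input without oddness.

Several tools are classical. The reduction to pairs of solutions comes from optimal recovery [15]. Generating new directions by short bursts follows the idea of [6] and of the extension technique of Jurdjevic and Kupka [16]. The filter uses a variant of McShane's extension formula [17], and Theorem 3 uses Mortensen's dynamic programming principle [14].

*Notation.* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the $L_2$ norm. $H^1$ is the space of absolutely continuous functions with square-integrable derivative. $\Pi_{\mathcal M}$ is the orthogonal projection onto a subspace $\mathcal M$, and $'$ denotes transposition. For two states $x,\tilde x$ and a common parameter value, $\Delta\varphi=\varphi(x,\theta)-\varphi(\tilde x,\theta)$.

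## 2. Minimax estimation for nonlinear DAEs

Consider the system

$$(Fx)_t=c(x,\theta)+u+f,\qquad Fx(0)=0,\qquad y=h(x,\theta)+\eta, \tag{1}$$

where $F\in\mathbb R^{m\times n}$ has rank $r$. The input $u\in L_2$ is known. So is the measurable signal $\theta$, whose values lie in a compact subset $\Theta$ of a Euclidean space. If $\Theta$ is a point, the equation is time-invariant. The uncertainty satisfies

$$\int_0^T(|f|^2+|\eta|^2)\,dt<\rho^2. \tag{2}$$

Constant positive definite weights in (2) can be absorbed into (1).

After an orthogonal transformation of the equations and a linear change of variables, $F=\left(\begin{smallmatrix}I_r&0\\0&0\end{smallmatrix}\right)$. Split accordingly $x=(\xi,w)$, $c=(a,b)$, $u=(u_1,u_2)$ and $f=(f_1,f_2)$. The algebraic equations act as additional measurements. With $k=(-b,h)$, $z=(u_2,y)$ and $\nu=(-f_2,\eta)$, system (1) reads

$$\dot\xi=a(x,\theta)+u_1+f_1,\qquad \xi(0)=0,\qquad z=k(x,\theta)+\nu. \tag{3}$$

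Throughout, $c$ and $h$ are continuous and

$$|(a,k)(\xi,w,\theta)-(a,k)(\tilde\xi,w,\theta)|\le K|\xi-\tilde\xi|. \tag{4}$$

A solution is a measurable $x$ such that $\xi\in H^1$, $a(x,\theta)$ and $k(x,\theta)$ are in $L_2$, and (3) holds almost everywhere.

**Definition 1.** For $\ell\in\mathbb R^r$, the *$\ell$-error* is

$$\hat\sigma(T,\rho,\ell)=\inf_U\ \sup\,|\langle\ell,\xi(T)\rangle-U(u,y,\theta)|.$$

The infimum is over all maps $U$. The supremum is over all $u$, all $\theta$ and all solutions of (1), (2).

**Definition 2.** A *filter of dimension $j$* has a state in $\mathbb R^j$ with the following properties. Its value at $t_1$ is determined by its value at any $t_0<t_1$ and the data on $[t_0,t_1]$. For fixed $\theta$, its value at $t$ depends continuously, in the $L_2$ norm, on those data $(u,y)$ on $[0,t]$ that can occur. The estimates are functions of the time and the state.

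For given data, the best estimate is the midpoint of the set of consistent values of $\langle\ell,\xi(T)\rangle$. A trajectory is consistent with the data when $(\dot\xi-a,k)$ lies within distance $\rho$ of $(u_1,z)$ in $L_2$. Two open balls of radius $\rho$ meet exactly when their centres are less than $2\rho$ apart. Hence

$$2\hat\sigma(T,\rho,\ell)=\sup\Big\{\langle\ell,\Delta\xi(T)\rangle:\ \int_0^T\big(|\Delta\dot\xi-\Delta a|^2+|\Delta k|^2\big)dt<4\rho^2\Big\}. \tag{5}$$

The supremum is over all $\theta$ and all pairs of trajectories with $\xi(0)=\tilde\xi(0)=0$. We call the integral the *cost* of the pair.

### 2.1 The minimax observable subspace and duality

A *symmetric family* on a Euclidean space $E$ consists of a nonempty set $\Omega$ and maps $A:E\times\Omega\to E$ and $N:E\times\Omega\to\mathbb R^j$ such that:

- $(A,N)(e,\omega)$ is Lipschitz in $e$, with a constant $K$ independent of $\omega$;
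- the sets $\Sigma(e)=\{(A,N)(e,\omega):\omega\in\Omega\}$ satisfy $\Sigma(-e)=-\Sigma(e)$.

The main instance is the *increment family* of (3). Here $E=\mathbb R^r$, $\omega=(\tilde\xi,w,\tilde w,\theta)$ and

$$(A,N)(e,\omega)=(a,k)(\tilde\xi+e,w,\theta)-(a,k)(\tilde\xi,\tilde w,\theta).$$

Its symmetry comes from exchanging $x$ and $\tilde x$.

For a subspace $\mathcal M\subset E$ put

$$\Phi(\mathcal M)=\Big\{\ell\in E:\ \sup_{e\perp\mathcal M,\ \omega\in\Omega}\frac{|\langle\ell,A(e,\omega)\rangle|}{1+|N(e,\omega)|^2}<\infty\Big\},\qquad \mathcal L_0=E,\quad \mathcal L_{i+1}=\Phi(\mathcal L_i). \tag{6}$$

The map $\Phi$ sends subspaces to subspaces and preserves inclusion. So the $\mathcal L_i$ decrease and become constant after at most $\dim E$ steps. Their limit $\mathcal L$ satisfies $\Phi(\mathcal L)=\mathcal L$. By induction, it contains every $\mathcal M$ with $\mathcal M\subset\Phi(\mathcal M)$.

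Write $\Pi=\Pi_{\mathcal L}$. Apply (6) at the point $e-\Pi e$ and use the Lipschitz property. This gives a constant $C$ such that, for all $e$ and $\omega$,

$$|\Pi A|\le C\big(1+|(\Pi e,N)|^\kappa\big) \tag{7}$$

with $\kappa=2$. We speak of *linear growth* if (7) holds with $\kappa=1$.

For $e,q\in\mathcal M$ define

$$L_{\mathcal M}(e,q)=\inf_{s\perp\mathcal M,\ \omega}\big\{|q-\Pi_{\mathcal M}A(e+s,\omega)|^2+|N(e+s,\omega)|^2\big\}. \tag{8}$$

Its square root is an infimum of uniformly Lipschitz functions, so

$$\big|L_{\mathcal M}(e,q)^{1/2}-L_{\mathcal M}(\tilde e,\tilde q)^{1/2}\big|\le K|e-\tilde e|+|q-\tilde q|. \tag{9}$$

Let $\bar L(e,\cdot)$ be the convex hull of $L_{\mathcal L}(e,\cdot)$. By Minkowski's inequality, $\bar L$ also satisfies (9). Since $\bar L(e,\cdot)$ is finite and convex,

$$\bar L(e,q)=\sup_{\lambda\in\mathcal L}\{\langle\lambda,q\rangle-\mathcal H(e,\lambda)\},\qquad \mathcal H(e,\lambda)=\tfrac14|\lambda|^2+\sup_{s\perp\mathcal L,\ \omega}\{\langle\lambda,A\rangle-|N|^2\}, \tag{10}$$

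where $A$ and $N$ are evaluated at $(e+s,\omega)$. Unless stated otherwise, these objects refer to the increment family, and $d=\dim\mathcal L$.

**Theorem 1 (duality).** *Assume (4), and let $T,\rho>0$.*

*(a) Whenever $\xi^1-\xi^2\perp\mathcal L$, there are data consistent with two solutions of (1), (2) that end at $\xi^1$ and $\xi^2$. In particular, $\hat\sigma(T,\rho,\ell)=\infty$ for $\ell\notin\mathcal L$.*

*(b) For $\ell\in\mathcal L$,*

$$2\hat\sigma(T,\rho,\ell)=\sup\Big\{\langle\ell,e(T)\rangle:\ e\in H^1(0,T;\mathcal L),\ e(0)=0,\ \int_0^T\bar L(e,\dot e)\,dt<4\rho^2\Big\}. \tag{11}$$

Part (a) also limits the nonlinear functions of the state that can be estimated. If the minimax error for $\varphi(\xi(T))$ tends to zero with $\rho$, then $\varphi$ is a function of $\Pi\xi$.

We need two lemmas, valid for every symmetric family. A *motion* is a continuous piecewise linear path $e(\cdot)$ together with a step function $\omega(\cdot)$. Its cost is $\int(|\dot e-A|^2+|N|^2)\,dt$. A subspace $\mathcal S$ is *free* if, whenever $e_1-e_0\in\mathcal S$, there are motions from $e_0$ to $e_1$ of arbitrarily small duration and cost. The zero subspace is free.

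**Lemma 1.** *Let $\mathcal M^\perp$ be free and let $e:[0,\tau]\to\mathcal M$ be continuous and piecewise linear. Suppose that $\Pi_{\mathcal M}e_0=e(0)$ and $\Pi_{\mathcal M}e_1=e(\tau)$. For each $\varepsilon>0$ there is a motion from $e_0$ to $e_1$ of duration less than $\tau+\varepsilon$ and cost less than $\int_0^\tau L_{\mathcal M}(e,\dot e)\,dt+\varepsilon$.*

*Proof.* Divide $[0,\tau]$ into intervals of length at most $\mu$ on which $\dot e$ is constant. Consider one of them, with left endpoint $t_0$ and velocity $q$. Choose $s\perp\mathcal M$ and $\omega$ so that $(A_0,N_0)=(A,N)(e(t_0)+s,\omega)$ satisfies

$$|q-\Pi_{\mathcal M}A_0|^2+|N_0|^2\le L_{\mathcal M}(e(t_0),q)+\mu^2.$$

Divide this interval into at least $|A_0|$ equal parts. On the part beginning at $t'$, keep $\omega$ fixed and follow the path

$$e(t)+s+(t-t')(I-\Pi_{\mathcal M})A_0.$$

Its velocity minus $A_0$ equals $q-\Pi_{\mathcal M}A_0$, and it stays within $\mu(|q|+1)$ of $e(t_0)+s$. So the square root of its running cost is at most

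$$L_{\mathcal M}(e(t_0),q)^{1/2}+\mu+K\mu(|q|+1).$$

By (9), the total cost of all parts is at most $\int L_{\mathcal M}(e,\dot e)\,dt+O(\mu)$.

The end of each part and the beginning of the next differ by a vector in $\mathcal M^\perp$. The same holds for the gaps at $e_0$ and $e_1$. Close these finitely many gaps by motions of arbitrarily small total duration and cost. ∎

**Lemma 2.** *The subspace $\mathcal L^\perp$ is free.*

*Proof.* Take a free subspace $\mathcal S$ of maximal dimension and put $\mathcal M=\mathcal S^\perp$. It suffices to prove $\mathcal M\subset\Phi(\mathcal M)$, since then $\mathcal L^\perp\subset\mathcal S$.

Suppose that this inclusion fails. Then there are $s_i\in\mathcal S$ and $\omega_i$ such that $A_i=\Pi_{\mathcal M}A(s_i,\omega_i)$ and $N_i=N(s_i,\omega_i)$ satisfy

$$|A_i|/(1+|N_i|^2)\to\infty.$$

We may assume that $A_i/|A_i|$ converges to a unit vector $v\in\mathcal M$. By the symmetry of the family, $L_{\mathcal M}(0,\pm A_i)\le|N_i|^2$ for both signs.

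Fix $e\in\mathcal M$ and $\alpha\in\mathbb R$. Move from $e$ with velocity $(\operatorname{sgn}\alpha)A_i$ for the time $|\alpha|/|A_i|$. By (9), the integral of $L_{\mathcal M}$ along this segment is at most

$$\frac{|\alpha|}{|A_i|}\big(|N_i|+K(|e|+|\alpha|)\big)^2,$$

which tends to zero. The endpoint tends to $e+\alpha v$. Continue to $e+\alpha v$ at unit speed. The extra duration tends to zero, and so does the extra integral, because $L_{\mathcal M}$ is locally bounded.

Lemma 1 now shows that $\mathcal S+\mathbb Rv$ is free. This contradicts maximality. ∎

*Proof of Theorem 1.* We first convert motions into pairs of trajectories. Take a motion of the increment family that starts at $0$ and lasts less than $T$. Setting $\xi=\tilde\xi+e$ gives a pair with the same cost, except that $\tilde\xi$ is a step function.

At each jump of $\tilde\xi$, insert a short interval on which $e$ is constant, $w=\tilde w=0$, and $\tilde\xi$ moves linearly to its next value. By (4), the running cost there is at most $K^2|e|^2$. In the same way, join $\tilde\xi$ to $0$ at the start and to any prescribed point at the end. Finally, wait initially at $x=\tilde x=0$, at no cost, so that the duration is exactly $T$. We obtain a pair with the same final difference and an arbitrarily small increase in cost.

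Part (a) follows from this construction and Lemma 2.

For (b), take a pair admissible in (5). The path $e=\Pi\Delta\xi$ satisfies

$$\bar L(e,\dot e)\le|\Delta\dot\xi-\Delta a|^2+|\Delta k|^2.$$

This proves the inequality "$\le$" in (11).

Conversely, let $e$ be admissible in (11). By (9), the integral in (11) is continuous on $H^1$. We may therefore assume, keeping $e(T)$ fixed, that $e$ is piecewise linear and vanishes on some interval $[0,\tau_0]$ with $\tau_0>0$.

Divide $[\tau_0,T]$ into short intervals on which the velocity $q$ is constant. On the interval beginning at $t_0$, choose a convex combination $q=\sum\mu_iq_i$ such that $\sum\mu_iL_{\mathcal L}(e(t_0),q_i)$ is close to $\bar L(e(t_0),q)$. Run through the velocities $q_i$ periodically, with time fractions $\mu_i$ and with many periods in the interval.

The resulting piecewise linear path has the same endpoints as $e$ and is uniformly close to it. By (9), the integral of $L_{\mathcal L}$ along it can be made less than $4\rho^2$. Lemmas 1 and 2 give a motion from $0$ to $e(T)$ of duration less than $T$ and cost less than $4\rho^2$. Convert it into a pair and apply (5). ∎

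**Remark 1.** Suppose that $c(x)=C_0x$ and $h(x)=Hx$ are linear, and identify $\mathbb R^r$ with the range of $F$. Then $\ell\in\Phi(\mathcal M)$ exactly when there are vectors $\lambda$ and $v$ with $F'\lambda=F'\ell$ and $C_0'\lambda-H'v\in F'\mathcal M$. Thus (6) becomes the usual consistency recursion for the adjoint DAE of [1].

**Remark 2.** If $c$, $h$ and $\Theta$ are semialgebraic with real algebraic coefficients, each step of (6) is a first-order formula over the reals. Hence $\mathcal L$ is computable by quantifier elimination [18]. Adding bounded terms to $c$ and $h$ does not change $\mathcal L$.

**Proposition 1.** *Under (4), linear growth holds in each of the following cases:*

*(i) $(c,h)$ is the sum of a bounded map and a map that is positively homogeneous of degree one in $x$;*

*(ii) $b$ and $h$ are affine in $x$.*

*If the bounded map in (i) is zero, then $|\Pi A|\le C|(\Pi e,N)|$ for some $C$.*

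*Proof.* By the Lipschitz property, it suffices to consider $e\perp\mathcal L$.

In case (i), let $(A^0,N^0)$ be the increments of the homogeneous part. They differ from $(A,N)$ by a bounded amount, so $|\Pi A^0|\le C_1(1+|N^0|^2)$. Multiplying both $x$ and $\tilde x$ by $t>0$ gives

$$|\Pi A^0|\le C_1(t^{-1}+t|N^0|^2).$$

Minimizing over $t$ yields $|\Pi A^0|\le2C_1|N^0|$. This proves both assertions about (i).

In case (ii), divide the segment from $\tilde x$ to $x$ into $\lfloor|N|\rfloor+1$ equal steps. Each step has $\Pi\Delta\xi=0$ and $|\Delta k|\le1$. By (7), it contributes at most $2C$ to $|\Pi A|$. ∎

For finite $\Theta$, case (i) includes all continuous piecewise affine maps with finitely many polyhedral pieces. Indeed, each component is a maximum of minima of affine functions [19], and deleting their constant terms changes it by a bounded amount.

### 2.2 Estimation algorithms

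Let $C$ and $\kappa$ be as in (7). Choose an orthonormal basis $\ell_1,\dots,\ell_d$ of $\mathcal L$, and put $a_i=\langle\ell_i,a\rangle$ and $\gamma=(\Pi\xi,k)$. Define $g=\sum g_i\ell_i$ and the filter state $\zeta$ by

$$\begin{aligned}
g_i(\zeta,z,\theta)&=\inf_x\big\{a_i(x,\theta)+2^{\kappa-1}C\,|(\zeta,z)-\gamma(x,\theta)|^\kappa\big\},\\
\dot\zeta&=g(\zeta,z,\theta)+\Pi u_1,\qquad\zeta(0)=0.
\end{aligned} \tag{12}$$

**Theorem 2 (estimation on the subspace).** *Assume (4). For every $\rho>0$ there is $T_\rho>0$ with the following property. For $T\le T_\rho$, (12) is a filter of dimension $d$. Its error $e=\Pi\xi-\zeta$ has total variation on $[0,T]$ bounded by a constant $B$, independent of the solution and of the data.*

*Under linear growth this holds for every $T$, and for some constant $M$,*

$$|e(t)|\le\exp(Mt)\big(Mt+\sqrt{(1+M^2)t}\,\|(f,\eta)\|\big).$$

*The summand $Mt$ is absent if (7) holds with $\kappa=1$ and without its constant term.*

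*No filter of dimension less than $d$ has finite error for all $\ell\in\mathcal L$.*

*Proof.* Write $\pi=(\zeta,z)$ and suppress $\theta$. For any $x$ and $\tilde x$, (7) gives

$$a_i(\tilde x)\ge a_i(x)-C-2^{\kappa-1}C\big(|\pi-\gamma(x)|^\kappa+|\pi-\gamma(\tilde x)|^\kappa\big).$$

Together with (12), this implies that for every $x$,

$$|g_i(\pi)-a_i(x)|\le C+2^{\kappa-1}C|\pi-\gamma(x)|^\kappa. \tag{13}$$

As an infimum of continuous functions, $g_i$ is Borel. If $\kappa=1$, it is $C$-Lipschitz in $\pi$. If $\kappa=2$, then $g_i(\pi)-2C|\pi|^2$ is concave, and it is $O(1+|\pi|^2)$ by (13) with $x=0$. Hence the local Lipschitz constant of $g_i$ is $O(1+|\pi|^2)$.

Since $z\in L_2$, equation (12) satisfies the Carathéodory conditions with an integrable Lipschitz bound. It has a unique local solution, which depends continuously on the data.

Apply (13) at the true state. For a suitable constant $M$,

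$$|\dot e|\le M(1+|e|^\kappa+|\nu|^\kappa)+|f_1|,\qquad e(0)=0. \tag{14}$$

For $\kappa=1$, Gronwall's inequality applied to $\int_0^t|\dot e|$ gives the stated bounds. If (7) has no constant term, neither do (13) and (14).

For $\kappa=2$, put

$$B=M\rho^2+\rho+2,\qquad T_\rho=\min\Big\{1,\frac1{M(1+B^2)}\Big\}.$$

As long as $|e|\le B$ and $t\le T_\rho$, (14) gives $\int_0^t|\dot e|\le1+M\rho^2+\rho<B$. So the solution exists, and the bound holds, on all of $[0,T_\rho]$.

For minimality, fix a constant $\theta$. For $s\in\mathcal L$ with $|s|=R$, consider the noise-free data generated by $\xi(t)=ts/T$ and $w=0$. They depend continuously on $s$. By the Borsuk–Ulam theorem, a filter of dimension less than $d$ has the same final state for some pair $s,-s$. Its error in one of the directions $\ell_i$ is then at least $R/\sqrt d$, and $R$ is arbitrary. ∎

Thus $\mathcal L$ is exactly the set of directions whose error is finite for some horizon and noise level. Under linear growth, it is the set of directions with finite error for each horizon and noise level.

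**Remark 3.** In [1], $f$ is bounded in $L_2$, $\eta$ is a zero-mean random process of bounded mean energy, and the error is measured in mean square. Under linear growth, $\mathcal L$ is the observable subspace for this model too. Theorem 2 gives a finite mean-square error on $\mathcal L$. For $\ell\notin\mathcal L$, take a pair of small cost with large $\langle\ell,\Delta\xi(T)\rangle$. Let $x$ generate noise-free data, and give $\tilde x$ the noise $\pm\Delta h$ with equal probabilities. The data coincide with probability $1/2$, so the minimax mean-square error is infinite.

The same lemmas decide when the error vanishes linearly with the noise. Suppose that $a$ is $C^1$ in $x$ and that $k$ is affine in $x$. The *tangent family* has $\omega=(\bar x,w,\theta)$ and

$$(A,N)(e,\omega)=D_x(a,k)(\bar x,\theta)\,(e,w).$$

It is a symmetric family. Denote the limit of its recursion (6) by $\mathcal L^{\rm tan}$.

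**Corollary 1.** *Under these assumptions and (4), $\hat\sigma(T,\rho,\ell)=O(\rho)$ as $\rho\to0$ if and only if $\ell\in\mathcal L^{\rm tan}$. In that case a filter of dimension $\dim\mathcal L^{\rm tan}$ has error at most a constant times $\|(f,\eta)\|$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathcal L^{\rm tan}$. The scaling argument of Proposition 1 gives $|PA|\le C|(Pe,N)|$ for the tangent family. Integrate along the segment from $\tilde x$ to $x$. Since $k$ is affine, we obtain

$$|P\Delta a|\le C|(P\Delta\xi,\Delta k)|.$$

The construction of Theorem 2, with $P$ in place of $\Pi$, gives the filter.

Now let $\ell\notin\mathcal L^{\rm tan}$ and $\varepsilon>0$. By Lemma 2, there is a tangent motion of duration less than $T$ and cost less than $\varepsilon^2$, from $0$ to a point $s$ with $\langle\ell,s\rangle=1$. Multiply $(e,w)$ by $\mu$, and use the finitely many values of $\bar x$ as the second state $\tilde x$. For small $\mu>0$ this is a motion of the increment family with cost less than $\mu^2\varepsilon^2$.

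By (5), $\hat\sigma(T,\mu\varepsilon/2,\ell)\ge\mu/2$ for all small $\mu$. Hence $\hat\sigma/\rho\to\infty$. ∎

We next improve (12) to a nearly optimal filter. Fix $T$, $\rho$ and $B$ as in Theorem 2. For $\zeta,\lambda\in\mathcal L$ put

$$\mathcal H_1(\zeta,z,\theta;\lambda)=\tfrac14|\lambda|^2+\sup_{x:\ \Pi\xi=\zeta}\big\{\langle\lambda,a(x,\theta)\rangle-|z-k(x,\theta)|^2\big\}.$$

Since $|z-k|^2+|z-\tilde k|^2\ge\frac12|k-\tilde k|^2$, we have

$$\mathcal H_1(\zeta,z,\theta;\lambda)+\mathcal H_1(\tilde\zeta,z,\theta;-\lambda)\le\tfrac12\mathcal H(\zeta-\tilde\zeta,2\lambda). \tag{15}$$

The right side does not involve the data. This is what makes one finite set of multipliers $\lambda$ sufficient for all observations.

Choose a step $\tau\le1$ such that $T/\tau$ is an integer, and put $t_i=i\tau$ and $\delta=\tau^{3/2}$. Identify $\mathcal L$ with $\mathbb R^d$ and let

$$G=\{p\in\delta\mathbb Z^d:\ |p|\le B+\sqrt d\,\delta\}.$$

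For every $e,\tilde e\in G-G$, put $q=(\tilde e-e)/\tau$ and use (10) to choose $\lambda$ with

$$\langle2\lambda,q\rangle-\mathcal H(e,2\lambda)\ge\bar L(e,q)-\tau. \tag{16}$$

Let $\Lambda$ consist of the chosen vectors and their negatives.

The algorithm runs (12). For $p\in G$ and $\lambda\in\Lambda$ it also accumulates the integrals

$$Z^i_{p,\lambda}=\int_{t_{i-1}}^{t_i}\big[\mathcal H_1(\zeta+p,z,\theta;\lambda)-\langle\lambda,g(\zeta,z,\theta)\rangle\big]dt.$$

At time $t_i$ it performs the following update and then resets the integrals:

$$\begin{aligned}
D_i(p,\tilde p)&=\max_{\lambda\in\Lambda}\{\langle\lambda,\tilde p-p\rangle-Z^i_{p,\lambda}\},\\
V_1(\tilde p)&=D_1(0,\tilde p),\qquad V_i(\tilde p)=\min_{p\in G}\{V_{i-1}(p)+D_i(p,\tilde p)\}\quad(i>1).
\end{aligned} \tag{17}$$

Its output is the finite set

$$X_i=\{\zeta(t_i)+p:\ p\in G,\ V_i(p)\le(\rho+\beta\sqrt\tau)^2\},$$

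where the constant $\beta$ is fixed in the proof below.

**Theorem 3 (suboptimal estimation).** *Assume (4), and either linear growth or $T\le T_\rho$. For every $\varepsilon\in(0,1)$ one can choose $\tau$ so that (12), (17) is a filter of dimension $O(\varepsilon^{-9d})$ with the following property. For every solution of (1), (2), every sampling time $t_i$ and every $\ell\in\mathcal L$,*

$$\operatorname{dist}(\Pi\xi(t_i),X_i)\le\varepsilon,\qquad \max_{p,\tilde p\in X_i}\langle\ell,p-\tilde p\rangle\le2\hat\sigma(t_i,\rho+\varepsilon,\ell).$$

*In particular, the midpoint of the range of $\langle\ell,\cdot\rangle$ on $X_i$ estimates $\langle\ell,\xi(t_i)\rangle$ with error at most $\hat\sigma(t_i,\rho+\varepsilon,\ell)+\varepsilon|\ell|$. The implied constant depends on the DAE, $T$ and $\rho$.*

*Proof.* **Step 1: the algorithm is a filter.** Fix $\lambda\in\Lambda$. By (16) and the identity $\mathcal H(-e,-\lambda)=\mathcal H(e,\lambda)$, there is $e$ with $\mathcal H(e,2\lambda)<\infty$.

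Taking $x=(\zeta,0)$ bounds $\mathcal H_1$ below by a negative multiple of $1+|\zeta|^2+|z|^2$, for each multiplier. Inequality (15) with $\tilde\zeta=\zeta-e$ then gives a corresponding upper bound.

The function $\mathcal H_1$ is Borel, being a supremum of continuous functions. Also $\mathcal H_1+|z|^2$ is convex in $z$, so $\mathcal H_1$ is locally Lipschitz in $z$, uniformly for bounded $\zeta$. By (4), suppressing $\theta$ and $\lambda$,

$$\mathcal H_1(\tilde\zeta,z)\le K|\lambda||\tilde\zeta-\zeta|+\sup_{|\tilde z-z|\le K|\tilde\zeta-\zeta|}\mathcal H_1(\zeta,\tilde z).$$

Thus $\mathcal H_1$ is continuous in $(\zeta,z)$ and has quadratic growth. The integrals are therefore finite and depend continuously on the data.

We will use the following observation twice. A path of total variation $B$ differs by at most $B\sqrt\tau$ in $L_2$ from the step function formed by its values at the left endpoints $t_{i-1}$.

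**Step 2: the true state is retained.** Let $e=\Pi\xi-\zeta$, and let $p_i\in G$ be a nearest point to $e(t_i)$, so that $p_0=0$. On $[t_{i-1},t_i]$ put

$$x^*=(\xi+p_{i-1}-e,\ w),\qquad q=\Pi a(x,\theta)+\Pi f_1+\frac{p_i-p_{i-1}-e(t_i)+e(t_{i-1})}{\tau}.$$

The first component of $x^*$ projects to $\zeta+p_{i-1}$. The integral of $q-g$ over the interval is $p_i-p_{i-1}$. For every $\lambda$, the definition of $\mathcal H_1$ gives

$$\langle\lambda,q\rangle-\mathcal H_1(\zeta+p_{i-1},z,\theta;\lambda)\le|q-\Pi a(x^*,\theta)|^2+|z-k(x^*,\theta)|^2.$$

Hence $V_i(p_i)$ is at most the integral of the right side over $[0,t_i]$. By (2), (4) and the observation above, the square root of this integral is at most

$$\rho+2\sqrt{dT}\,\delta/\tau+K\big(B\sqrt\tau+\sqrt{dT}\,\delta\big)\le\rho+\beta\sqrt\tau,$$

with $\beta$ independent of $\tau$. So $\zeta(t_i)+p_i\in X_i$, and this point is within $\sqrt d\,\delta$ of $\Pi\xi(t_i)$.

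**Step 3: the output set is narrow.** Two points of $X_i$ come from grid paths $(p_j)$ and $(\tilde p_j)$ that start at $0$. Along each path, the sum of the $D_j$ is at most $(\rho+\beta\sqrt\tau)^2$. Put $e_j=p_j-\tilde p_j$ and $q_j=(e_j-e_{j-1})/\tau$.

Take the multiplier $\lambda$ chosen in (16) for $(e_{j-1},e_j)$. Use $\lambda$ for the first path and $-\lambda$ for the second. The terms containing $g$ cancel, and (15) and (16) give

$$D_j(p_{j-1},p_j)+D_j(\tilde p_{j-1},\tilde p_j)\ge\tfrac\tau2\big(\bar L(e_{j-1},q_j)-\tau\big).$$

Therefore

$$\sum_{j\le i}\tau\,\bar L(e_{j-1},q_j)\le4(\rho+\beta\sqrt\tau)^2+T\tau. \tag{18}$$

By (7) and (8), there is a constant $C_1$ with $|q|\le C_1(1+|e|^2+L_{\mathcal L}(e,q))$. Since $|q|$ is convex, the same holds with $\bar L$ in place of $L_{\mathcal L}$. The $e_j$ are bounded, so (18) bounds the total variation of their piecewise linear interpolant $e(\cdot)$ independently of $\tau$.

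The observation above, (9) and (18) now give

$$\Big(\int_0^{t_i}\bar L(e,\dot e)\,dt\Big)^{1/2}\le2\rho+O(\sqrt\tau).$$

Choose $\tau$ comparable to $\varepsilon^2$, and small enough that the right side is less than $2(\rho+\varepsilon)$ and $\sqrt d\,\delta\le\varepsilon$. Then (11) yields $\langle\ell,e_i\rangle\le2\hat\sigma(t_i,\rho+\varepsilon,\ell)$.

**Step 4: dimension.** The sets $G$ and $G-G$ have $O(\delta^{-d})$ points, and $\Lambda$ has $O(\delta^{-2d})$ points. The filter stores $\zeta$, $V_i$ and the running integrals. This is $O(\delta^{-3d})=O(\varepsilon^{-9d})$ numbers. ∎

The dimension bound concerns memory. Evaluating $g$ and $\mathcal H_1$ requires static optimization over $x$, which may be nonconvex. Since $\hat\sigma$ is monotone in $\rho$, the error bound tends to the exact minimax error for all but countably many of the noise levels covered by the theorem.

So far the worst case has included all inputs $u$. For odd nonlinearities we can treat $u=0$ alone. Consider the family on $\mathbb R^{2r}$ with state $(\xi,\tilde\xi)$, with $\omega=(w,\tilde w,\theta)$ and with

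$$A=\big(a(x,\theta),a(\tilde x,\theta)\big),\qquad N=\big(b(x,\theta),b(\tilde x,\theta),\Delta h\big).$$

It is symmetric when $c$ and $h$ are odd in $x$. Let $\mathcal K$ be the limit of its recursion (6), and put

$$\mathcal L^0=\{\ell:(\ell,-\ell)\in\mathcal K\}.$$

**Theorem 4 (zero input).** *Assume (4), let $c$ and $h$ be odd in $x$, and restrict Definition 1 to $u=0$. For $\ell\notin\mathcal L^0$, the error is infinite for all $T,\rho>0$. For every $\rho$, a filter of dimension $\dim\mathcal L^0$ has finite error for all $\ell\in\mathcal L^0$ on some horizon $T>0$. The horizon is arbitrary in case (i) of Proposition 1.*

*Proof.* Put $\mathcal S=\mathcal K^\perp$. A motion of this family that starts at $0$ is a pair of solutions with $u=0$. Both are consistent with $y=h(x,\theta)$, each with uncertainty energy at most the cost of the motion. Waiting at $x=\tilde x=0$ costs nothing.

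If $\ell\notin\mathcal L^0$, then $\langle\ell,s-\tilde s\rangle\neq0$ for some $(s,\tilde s)\in\mathcal S$. Apply Lemma 2 to large multiples of $(s,\tilde s)$. This shows that the error is infinite.

For this family, (7) gives an inequality of the form (14) for $\Pi_{\mathcal K}(\xi,\tilde\xi)$. So this projection is bounded, on a short horizon, along all pairs that start at $0$ and have bounded cost.

Let $\mathcal R$ be the projection of $\mathcal S$ onto the first factor. For $s\in\mathcal R$ and any $R>0$, Lemma 2 gives a motion $(x,\tilde x)$ of small duration and cost whose first component ends at $Rs$. The motion $(x,x)$ ends at $R(s,s)$ and has at most twice the cost. The bound just obtained forces $(s,s)\in\mathcal S$.

Let $P$ be the orthogonal projection onto $\mathcal L^0$. Its kernel is $\{s-\tilde s:(s,\tilde s)\in\mathcal S\}$. Since $\mathcal S$ contains the diagonal of $\mathcal R\times\mathcal R$,

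$$\mathcal S=\{(\xi,\tilde\xi):\ \xi\in\mathcal R,\ P(\xi-\tilde\xi)=0\}.$$

Hence $|\Pi_{\mathcal K}(\xi,\tilde\xi)|$ is comparable to $\operatorname{dist}(\xi,\mathcal R)+|P\Delta\xi|$. Put $\gamma=(P\xi,h)$ and $\chi=|b|^2+\operatorname{dist}(\xi,\mathcal R)^2$. Then (7) implies

$$|P\Delta a|\le C\big(1+\chi(x)+\chi(\tilde x)+|\Delta\gamma|^2\big).$$

In an orthonormal basis of $\mathcal L^0$, define

$$g_i(\zeta,y,\theta)=\inf_x\big\{a_i+C\chi+2C|(\zeta,y)-\gamma|^2\big\},\qquad \dot\zeta=g(\zeta,y,\theta),\quad\zeta(0)=0.$$

The proof of (13) applies, with the extra term $C\chi(x)$ on the right. Along a solution, $b=-f_2$. Moreover, $\operatorname{dist}(\xi,\mathcal R)$ is bounded on a short horizon, by the bound for the pair $(x,x)$. So $\int\chi\,dt$ is bounded, and the proof of Theorem 2 gives finite error.

In case (i), the scaling argument of Proposition 1 gives (7) with $\kappa=1$ for this family. Use first powers in $\chi$ and $g_i$. All the bounds then hold on every horizon, by Gronwall's inequality. ∎

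### 2.3 Examples

In all three examples $F=(I\ \ 0)$. The terms $u$, $f$ and $\eta$ are added as in (1) and are not displayed.

**Example 1 (a rectifier).** Let

$$\dot\xi_1=w,\qquad\dot\xi_2=\max(\xi_1,0),\qquad\dot\xi_3=\max(-\xi_1,0),\qquad y=|\xi_1|.$$

The first step of (6) gives $\mathcal L_1=\{\ell:\ell_1=0\}$. At the second step, the pair $\xi_1=R$, $\tilde\xi_1=-R$ has $\Delta k=0$ and forces $\ell_2=\ell_3$. Since $\Delta a_2+\Delta a_3=\Delta k$, the recursion stops there. Thus $\mathcal L$ is spanned by $\ell=(0,1,1)$.

On the other hand, each of the two linear DAEs obtained by fixing the sign of $\xi_1$ has the two-dimensional observable subspace $\{\ell_1=0\}$. So $\mathcal L$ cannot be found by intersecting the subspaces of the linear pieces.

For $\ell=(0,1,1)$ we have $\bar L(e,q)=\langle\ell,q\rangle^2/3$, and (11) gives $\hat\sigma=\rho\sqrt{3T}$. The filter $\dot\zeta=y+u_2+u_3$ attains this value.

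**Example 2 (the horizon can be finite).** Let

$$\dot\xi=w,\qquad y=\big(|w|,\ \operatorname{sgn}(w)|w|^{1/2}-\xi\big).$$

Suppose that $\Delta\xi=0$. If $w$ and $\tilde w$ have the same sign, then $|\Delta w|\le|\Delta h|$. If they have opposite signs, then $|\Delta w|\le|\Delta h|^2$. Hence $\mathcal L=\mathbb R$.

Now take $u=0$, $0<\alpha<\rho$, $f=\alpha\mathbf 1_{[0,1]}$ and $w=\xi^2$. The solution blows up by time $1+1/\alpha$. The trajectories $x$ and $-x$ have the same output $(\xi^2,0)$, and both satisfy (2). Delaying their start shows that $\hat\sigma(T,\rho,1)=\infty$ for $T>1+1/\rho$. So the restriction on the horizon in Theorem 2 cannot be removed in general.

**Example 3 (a prescribed time-varying DAE).** For $j=1,2,3$, fix a continuous function $\theta_j$ that is positive on $(j-1,j)$, vanishes elsewhere and has integral one. Consider

$$\dot\xi_1=\theta_1(t)w,\qquad\dot\xi_2=\theta_2(t)|\xi_1-\xi_3|,\qquad\dot\xi_3=0,\qquad y=\theta_3(t)\xi_1.$$

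Take the worst case over all $u$, but only for this one signal $\theta$. We claim that $\xi_2(3)$ has finite minimax error, while every finite-dimensional filter has infinite error.

For two solutions with the same data, $\Delta\xi_3$ is bounded. The oscillation of $\Delta\xi_1$ on $[1,3]$ is bounded, and so is $\|\theta_3\Delta\xi_1\|$. Hence $\Delta\xi_1$ is bounded on $[1,3]$, and so is $\Delta\xi_2(3)$. The minimax error is finite.

Now take a filter of dimension $J$. For $v$ in the unit sphere of $\mathbb R^{J+1}$ put

$$\varphi_v(t)=t-1+\mu\sum_{j=1}^{J+1}v_j\sin\big(j\pi(t-1)\big),\qquad 1\le t\le2.$$

Extend $\varphi_v$ by $0$ to the left and by $1$ to the right. Choose $\mu>0$ so small that every $\varphi_v$ is strictly increasing on $[1,2]$. Let

$$\psi_v(s)=\int_1^2\theta_2(t)\,|s-\varphi_v(t)|\,dt.$$

The measure $\frac12\,d^2\psi_v/ds^2$ is the image of $\theta_2\,dt$ under $\varphi_v$, and it determines the increasing function $\varphi_v$. By compactness,

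$$m_0=\min_v\ \max_{0\le s\le1}|\psi_v(s)-\psi_{-v}(s)|>0.$$

Take $u=(0,0,R\dot\varphi_v)$, $w=Rs$ and no noise. Then $\xi_2(3)=R\psi_v(s)$. The data on $[0,2]$ depend only on $v$, and the data on $[2,3]$ depend only on $s$.

By the Borsuk–Ulam theorem, there is $v$ such that the filter has the same state at time $2$ for $v$ and $-v$. For every $s$ it then returns the same estimate in these two cases. Its worst-case error is therefore at least $Rm_0/2$, and $R$ is arbitrary. So the uniformity over $\theta$ in Definition 1 is essential for the equivalence between finite error and recursive estimation.
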